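\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{span}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\title{Zero duality gap in infinite monotropic programming\\ and scenario trees of finite height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We determine the weak$^*$ closed subspaces of $\ell^\infty$ over which every feasible monotropic program has zero duality gap with summable multipliers. The costs are convex, lower semicontinuous and subject to a summability condition that makes both objectives well defined. These subspaces are exactly those for which the closedness condition of Bertsekas holds for all such costs. They are also exactly those generated by a scenario tree of finite height, with bounded coefficients whose nonzero minors of each order stay away from zero. On general probability spaces we deduce zero duality gap, without any constraint qualification, for feasible multistage monotropic programs whose coefficients take finitely many values.

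\section{Preliminaries}

Let $I$ be a countable set. Our subject is the \textit{infinite monotropic programming problem}
\begin{equation*}
\begin{array}{lrl}
(P) & \inf & \sum\limits_{i\in I} f_i(x_i)\\
& \mbox{s.t.} & x\in S,
\end{array}
\end{equation*}
together with its dual
\begin{equation*}
\begin{array}{lrl}
(D) & \sup & -\sum\limits_{i\in I} f_i^*(y_i)\\
& \mbox{s.t.} & y\in S^\bot.
\end{array}
\end{equation*}
Here $S\subseteq\ell^\infty(I)$ is a weak$^*$ closed linear subspace, $S^\bot$ is its orthogonal space in $\ell^1(I)$, and the functions $f_i:\R\to\R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, with conjugates $f_i^*$. We call the family $(f_i)$ \textit{admissible} if $\sum_i|f_i(\bar x_i)|<\infty$ and $\sum_i|f_i^*(\bar y_i)|<\infty$ for some $\bar x\in\ell^\infty(I)$ and $\bar y\in\ell^1(I)$, which need not satisfy the constraints. By the Young--Fenchel inequality, $\sum_i f_i(x_i)$ and $\sum_i f_i^*(y_i)$ are then well defined in $\R\cup\{+\infty\}$, and the optimal values satisfy $v(P)\ge v(D)$. A problem is \textit{feasible} if its objective is finite at some point of its subspace.

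For finite $I$, Rockafellar \cite{rock-book} proved that $v(P)=v(D)$ as soon as one of the two problems is feasible. Bertsekas \cite{bertsekas} derived the equality, also for vector blocks, from primal feasibility and the closedness of the sets
\begin{equation}\label{bert}
S^\bot+\prod_{i\in I}\partial_\varepsilon f_i(x_i),\qquad x\mbox{ feasible},\ \varepsilon>0,
\end{equation}
where $\partial_\varepsilon$ is the $\varepsilon$-subdifferential. Bo\c t and Csetnek \cite{bot-csetnek} corrected the semicontinuity hypothesis of this result and proved it for finitely many blocks in locally convex spaces. It was extended further in \cite{burachik-majeed,bby}. For infinitely many summands or constraints, duality has been obtained by passing to the limit in finite truncations \cite{ghate}, from closedness conditions \cite{luc-volle} and from Slater conditions \cite{hkl}.

These criteria have to be verified for the costs at hand, whereas Rockafellar's theorem leaves nothing to verify. We ask for which subspaces $S$ this remains so when $I$ is infinite. Two definitions are needed for the answer.

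A \textit{box} is a set $B=\{y\in\ell^1(I):y_i\in B_i\ \forall i\in I\}$, where the $B_i$ are closed, possibly unbounded, intervals. A linear subspace $T\subseteq\ell^1(I)$ is \textit{box-closed} if $T+B$ is closed for every box $B$; in particular, $T$ is then closed. The product in \eqref{bert}, taken within $\ell^1(I)$, is a box. Every nonempty box arises in this way, with $x=0$ and $f_i$ the support function $\sigma_{B_i}$. Thus $S^\bot$ is box-closed if and only if the condition of Bertsekas holds for all admissible families.

A \textit{forest} is a partially ordered set in which the predecessors of each element form a finite chain. Its minimal elements are its \textit{roots}, and its \textit{height} is the supremum of the cardinalities of its chains. We call $A=(a_{ij})_{i\in I,j\in V}$ a \textit{$d$-stage matrix} if $V$ is a countable forest of height at most $d$ and
\begin{itemize}
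\item[(a)] the set $\{j\in V:a_{ij}\ne0\}$ is a chain for every $i\in I$;
\item[(b)] the entries of $A$ are bounded;
\item[(c)] for each $k\ge1$, the nonzero $k\times k$ minors of $A$ are bounded away from zero.
\end{itemize}
Conditions (b) and (c) hold, for instance, when the entries take finitely many values. We call $S$ a \textit{finite-stage subspace} if $S=\ell^\infty(I)\cap\{Az:z\in\R^V\}$ for some $d$ and some $d$-stage matrix $A$. One may think of $V$ as a family of scenario trees and of $z_j$ as the decision taken at the node $j$. Each cost then depends on the decisions along a single scenario.

Our main result, Theorem \ref{main}, states that three properties are equivalent: every feasible $(P)$ with admissible costs has zero duality gap, $S^\bot$ is box-closed, and $S$ is a finite-stage subspace. The arguments of \cite{bertsekas,bot-csetnek,bby} do not give the sufficiency of closedness here, because their estimates lose a factor that grows with the number of blocks. We show instead that closedness forces a uniform bound on the circuits of $S^\bot$ (Theorem \ref{box}), and we derive duality from this bound.

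Section 2 exhibits four ways in which duality can fail. Section 3 relates circuits to forests, and Section 4 contains the analysis of box-closed subspaces. In Section 5 we prove the main result and apply it to infinite networks and to multistage stochastic programs.

We now fix the notation and recall the results to be used. We write $\|\cdot\|$ for the norm of $\ell^1$ or $L^1$, $\|\cdot\|_\infty$ for the supremum norm, and $c_{00}(I)$ for the space of finitely supported sequences. Sequences indexed by a subset of $I$ are extended by zero. A \textit{circuit} of a linear subspace $L\subseteq\ell^1(I)$ is a nonzero $c\in L\cap c_{00}(I)$ whose support is minimal among the supports of the nonzero elements of $L$. Every element of $L$ supported in $\supp c$ is then a multiple of $c$. We put
$$\kappa(L)=\sup\left\{\frac{\|c\|}{|c_j|}:\ c\mbox{ a circuit of }L,\ j\in\supp c\right\},$$
and $\kappa(L)=1$ if there are no circuits. This is an $\ell^1$ version of the circuit imbalance surveyed in \cite{env}. The support of a circuit has at most $\kappa(L)$ elements.

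A subspace $L\subseteq c_{00}(I)$ is the space of linear relations among the classes $v_i\in c_{00}(I)/L$ of the unit vectors. Conversely, by the circuits of a family of vectors we mean those of its space of relations. Call two indices equivalent if they coincide or lie in the support of one circuit. This is an equivalence relation \cite[Section 4.1]{oxley}, and its classes are the \textit{components} of the family.

\begin{itemize}
\item[(F1)] (Rockafellar \cite{rock-elem}) Every $t\in L\cap c_{00}(I)$ is a finite sum of circuits $c^k$ of $L$ which \textit{conform} to $t$, that is, $c^k_it_i>0$ whenever $c^k_i\ne0$.

\item[(F2)] (Seymour, see \cite{doo}) Let $(v_i)_{i\in I}$ have a single component, and let $C$ be a circuit support of largest cardinality. Then all circuits of the family $(v_i)_{i\in I\setminus C}$, taken modulo $\lin\{v_i:i\in C\}$, have supports with fewer than $|C|$ elements. The reference treats finite families. The general case follows, since every finite subfamily lies in a finite subfamily with a single component.

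\item[(F3)] (Phelps \cite{phelps}) Every nonempty bounded closed convex subset of a separable dual Banach space, such as $\ell^1(I)$, is the closed convex hull of its exposed points.

\item[(F4)] (Rockafellar \cite{rock-int}) Let $(\Omega,\mu)$ be a complete $\sigma$-finite measure space and $f$ a normal convex integrand on $\Omega\times\R$. Suppose that $f$ is \textit{admissible}, meaning that $f(\cdot,\bar x(\cdot))$ and $f^*(\cdot,\bar y(\cdot))$ are integrable for some $\bar x\in L^\infty(\mu)$ and $\bar y\in L^1(\mu)$. Then
$$g(x)=\int f(\omega,x(\omega))\,d\mu\quad\mbox{and}\quad g^*(y)=\int f^*(\omega,y(\omega))\,d\mu$$
are proper convex functions on $L^\infty(\mu)$ and $L^1(\mu)$, conjugate to each other. For the counting measure these are the sums in $(P)$ and $(D)$.
\end{itemize}

\section{Examples}

In each of the following examples the costs are admissible, $v(P)=0$ and $v(D)=-\infty$. In the first, the constraint cannot be expressed by finitely supported equations.

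\begin{example}\rm Let $S=\{x:\sum_{i\ge1}2^{-i}x_i=0\}$, and minimize $-\sum_i i2^{-i}x_i$ over the nonnegative $x\in S$. Only $x=0$ is feasible. A dual feasible point would have the form $y_i=\lambda2^{-i}$ with $y_i\le-i2^{-i}$ for all $i$, which is impossible.
\end{example}

In the second, the equations are finitely supported and have coefficients $0,\pm1$, but the horizon is infinite.

\begin{example}\rm Let $S$ consist of the pairs $(s,u)$ of bounded sequences with $s_k=u_1+\dots+u_k$ for all $k\ge1$. Give $s_k$ the cost $s_k/(k(k+1))$, and take the indicator function of $\{0\}$ as the cost of $u_k$. A dual feasible pair $(p,q)$ must have $p_k=1/(k(k+1))$. Pairing it with the element of $S$ for which $u$ is the $k$-th unit vector gives $q_k=-\sum_{j\ge k}p_j=-1/k$. This sequence is not summable.
\end{example}

The last two examples satisfy (a) and (b) with at most two stages. They violate (c), for $k=1$ and for $k=2$ respectively.

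\begin{example}\label{small}\rm Let $S$ be spanned by $(2^{-i})_{i\ge0}$, let $f_0(\xi)=-\xi$, and let $f_i(\xi)=\max\{\xi,0\}$ for $i\ge1$. The objective at $(2^{-i}z)_{i\ge0}$ equals $\max\{-z,0\}$. Dual feasibility requires $0\le y_i\le1$ for $i\ge1$ and $\sum_{i\ge1}2^{-i}y_i=1$. This forces $y_i=1$ for all $i\ge1$, so that $y\notin\ell^1$.
\end{example}

\begin{example}\rm Let $S$ consist of the sequences with coordinates $z_1$, $z_2$ and $z_1+(1+1/i)z_2$, $i\ge1$, where $z\in\R^2$. Minimize $z_1+z_2$ subject to $z_1+(1+1/i)z_2\ge0$ for all $i$. Letting $i\to\infty$ shows that $v(P)=0$. Dual feasibility asks for $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_i/i=0$, which is impossible. Gaps of this kind are classical in semi-infinite programming \cite{duffin-karlovitz}.
\end{example}

\section{Circuits and scenario trees}

In this section we show that finiteness of $\kappa$ corresponds to a representation with finitely many stages. For finite rational matrices, the connection between circuits of bounded $\ell^1$ norm and bounded tree-depth is due to Bria\'nski, Kouteck\'y, Kr\'al', Pek\'arkov\'a and Schr\"oder \cite{bkkps}. The underlying relations between circuit size and depth go back to \cite{doo,kklm}. We adapt these ideas to countable real matrices.

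\begin{lemma}\label{basis} Let $L\subseteq c_{00}(I)$ be a subspace with $\kappa=\kappa(L)<\infty$. Let $V\subseteq I$ be such that $(v_j)_{j\in V}$ is a basis of $c_{00}(I)/L$, and define $A$ by $v_i=\sum_{j\in V}a_{ij}v_j$. Then:
\begin{itemize}
\item[(i)] the sequences in $\R^I$ which annihilate $L$ are exactly the $Az$ with $z\in\R^V$, and $Az$ agrees with $z$ on $V$;
\item[(ii)] $\sum_j|a_{ij}|\le\kappa$ for all $i\in I$;
\item[(iii)] every nonzero $k\times k$ minor of $A$ has modulus at least $\kappa^{-k}$.
\end{itemize}
\end{lemma}

\begin{proof} Assertion (i) says that a linear functional on $c_{00}(I)/L$ can be prescribed freely on a basis. Assertion (ii) is clear for $i\in V$. For $i\notin V$, the relation $v_i-\sum_ja_{ij}v_j=0$ is a circuit with coefficient $1$ at $i$, and (ii) follows.

Let $M$ be a nonsingular $k\times k$ submatrix with row set $J$ and column set $U$. The vectors indexed by $J\cup(V\setminus U)$ form another basis. For $u\in U$, the coefficients on $J$ of $v_u$ in this basis form the row of $M^{-1}$ with index $u$. By (ii), applied to the new basis, each row of $M^{-1}$ has $\ell^1$ norm at most $\kappa$. Hence $|\det M^{-1}|\le\kappa^k$.
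\end{proof}

\begin{proposition}\label{forest} Let $L\subseteq c_{00}(I)$ be a subspace with $\kappa=\kappa(L)<\infty$. Then the annihilator of $L$ in $\ell^\infty(I)$ is a finite-stage subspace, with at most $1+\kappa(\kappa-1)/2$ stages.
\end{proposition}

\begin{proof} By Lemma \ref{basis}, it is enough to prove the following statement, which we do by induction on $n\ge1$. Suppose that all circuit supports of a family of vectors have at most $n$ elements. Then the family contains a basis of its span which can be ordered as a forest of height at most $1+n(n-1)/2$, in such a way that each vector of the family lies in the span of a chain.

For $n=1$ the nonzero vectors are independent, and we make each of them a root. Let $n\ge2$. Every relation is a sum of circuits, so the spans of the components are independent. We may therefore treat each component separately and take the disjoint union of the resulting forests.

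If a component has no circuit support of cardinality $n$, the induction hypothesis applies to it. Otherwise let $C$ be such a support. By (F2), the induction hypothesis applies to the remaining vectors of the component modulo $\lin\{v_i:i\in C\}$, and it gives a forest $V'$. Order $n-1$ elements of $C$ as a chain, and let them precede all elements of $V'$. The resulting forest indexes a basis with the required property. Its height is at most $(n-1)+1+(n-1)(n-2)/2=1+n(n-1)/2$.
\end{proof}

\begin{proposition}\label{stages} Let $A$ be a $d$-stage matrix and $L\subseteq c_{00}(I)$ the space of relations among its rows. Then $\{Az:z\in\R^V\}$ is the annihilator of $L$ in $\R^I$. Moreover, $\kappa(L)$ is at most a finite constant which depends only on $d$ and on the bounds in (b) and (c).
\end{proposition}

\begin{proof} Every $Az$ annihilates $L$. Conversely, if $x$ annihilates $L$, then assigning $x_i$ to the $i$-th row defines a linear functional on the span of the rows. Any linear extension to $c_{00}(V)$ gives $z\in\R^V$ with $x=Az$.

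We show by induction on $d$, using only (a), that a circuit support $C$ has at most $2^d$ elements. For $d=0$ all rows vanish and $|C|=1$. Let $d\ge1$ and $|C|\ge2$. The rows indexed by $C$ are nonzero, and by minimality they are all supported in the tree of one root. Delete the columns of all roots. The space of relations among the shortened rows indexed by $C$ has dimension at most two, because restoring one column makes it one-dimensional. So it is spanned by at most two circuits of the shortened matrix. Their supports cover $C$, whence $|C|\le2\cdot2^{d-1}$.

Let $|C|=k+1\ge2$. The rows indexed by $C$ have rank $k$, and we choose $k$ columns on which they still have rank $k$. By Cramer's rule, the entries of the circuit on $C$ are proportional, up to sign, to the $k\times k$ minors of this submatrix. These minors are therefore nonzero. They are bounded above by (b) and away from zero by (c), and $k<2^d$.
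\end{proof}

\section{Sums of a subspace and a box}

The aim of this section is the following theorem, which turns a qualitative closedness assumption into a uniform estimate.

\begin{theorem}\label{box} If $T\subseteq\ell^1(I)$ is box-closed, then $T\cap c_{00}(I)$ is dense in $T$ and $\kappa(T)<\infty$.
\end{theorem}

For $E,J\subseteq I$ we put $T_E=T\cap\ell^1(E)$, and we denote by $T/J\subseteq\ell^1(I\setminus J)$ the space of restrictions of the elements of $T$ to $I\setminus J$. Both operations preserve box-closedness. Indeed, for boxes $B\subseteq\ell^1(E)$ and $B'\subseteq\ell^1(I\setminus J)$ we have
$$T_E+B=(T+B)\cap\ell^1(E),\qquad T/J+B'=\big(T+(B'+\ell^1(J))\big)\cap\ell^1(I\setminus J),$$
and $B'+\ell^1(J)$ is a box. In particular, $T/J$ is closed. We divide the proof of the theorem into three lemmas.

\begin{lemma}\label{dense} If $T$ is box-closed, then $T\cap c_{00}(I)$ is dense in $T$.
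\end{lemma}

\begin{proof} Let $y\in T$ with $\|y\|=1$. After changing the signs of some coordinates, $y$ belongs to
$$\Delta=\Big\{t\in T:t\ge0,\ \sum_it_i=1\Big\}.$$
By (F3), it suffices to show that every exposed point $t$ of $\Delta$ has finite support. Adding a constant sequence to an exposing functional, we find $x\in\ell^\infty(I)$ with
\begin{equation}\label{expose}
\langle x,t\rangle=0<\langle x,t'\rangle\quad\forall t'\in\Delta\setminus\{t\}.
\end{equation}
Let $E=\supp t$, and let $K$ be the nonnegative cone of $\ell^1(E)$. For $u\in c_{00}(E)$ we have $u+\lambda t\in K$ when $\lambda$ is large. The closed set $T_E+K$ thus contains $c_{00}(E)$, and so it equals $\ell^1(E)$. Hence every element of $\ell^1(E)$ is minorized and majorized by elements of $T_E$.

Since $x$ is nonnegative on $T_E\cap K$, the function
$$p(u)=\inf\{\langle x,s\rangle:s\in T_E,\ s\ge u\}$$
is finite and sublinear on $\ell^1(E)$. It agrees with $x$ on $T_E$ and is nonpositive on $-K$. By the Hahn--Banach theorem, the restriction of $x$ to $T_E$ extends to a positive linear functional on $\ell^1(E)$. A positive functional on a Banach lattice is continuous, so the extension is a nonnegative element of $\ell^\infty(E)$. It vanishes at $t$, and hence it is zero.

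Thus $x$ vanishes on $T_E$, and \eqref{expose} gives $T_E\cap K=\R_+t$. Consequently every $u\in K$ is majorized by a multiple of $t$. If $E$ were infinite, we could choose distinct $i_k\in E$ with $t_{i_k}\le4^{-k}$. The sequence with $u_{i_k}=2^{-k}$ and all other entries zero would then give a contradiction.
\end{proof}

The next lemma is in the spirit of Casazza's description of the frames in Hilbert space which have the subframe property \cite{casazza}. See \cite{acrs} for the corresponding uniform condition on subspaces of $\ell^2$.

\begin{lemma}\label{finite} If $T$ is box-closed, then $\kappa(T/J)<\infty$ for some finite $J\subseteq I$.
\end{lemma}

\begin{proof} Assume the contrary and put $J_0=\emptyset$. For $n\ge1$ choose a circuit $c^n$ of $T/J_{n-1}$, with support $C_n$, and an index $j_n\in C_n$ such that $c^n_{j_n}=1$ and $\|c^n\|\ge n$. Put $J_n=J_{n-1}\cup C_n$.

The circuit $c^n$ is the restriction of some $t^n\in T$ supported in $J_n$. By induction we may subtract from $t^n$ a combination of $t^1,\dots,t^{n-1}$ so that $t^n_{j_m}=0$ for all $m\ne n$. This does not affect the coordinates in $C_n$. Hence $t^n_{j_n}=1$ and $\|t^n\|\ge n$.

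Let $E=\bigcup_nC_n$ and $\Lambda=\{j_n:n\ge1\}$. We claim that $T_{E\setminus\Lambda}=\{0\}$. Otherwise this space contains a nonzero finitely supported $t$, by Lemma \ref{dense}. Let $n$ be the largest index for which $\supp t$ meets $C_n$. The restriction of $t$ to $I\setminus J_{n-1}$ is a nonzero element of $T/J_{n-1}$ supported in $C_n\setminus\{j_n\}$. This contradicts the minimality of $C_n$.

The restriction map $T_E\to\ell^1(\Lambda)$ is therefore injective. Its range $T_E/(E\setminus\Lambda)$ is closed, so the map is bounded below by the open mapping theorem. But it sends $t^n$ to a unit vector, while $\|t^n\|\ge n$.
\end{proof}

It remains to restore the finitely many coordinates in $J$.

\begin{lemma}\label{one} Let $T$ be box-closed and $e\in I$. If $\kappa(T/\{e\})<\infty$, then $\kappa(T)<\infty$.
\end{lemma}

\begin{proof} Write $I'=I\setminus\{e\}$, $L=T/\{e\}$ and $\kappa=\kappa(L)$. If the unit vector ${\bf 1}_e$ belongs to $T$, then $T=\R\times L$ and $\kappa(T)=\kappa$. Otherwise the restriction map $T\to L$ is an isomorphism of Banach spaces. In that case
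$$T=\{(\langle\varphi,l\rangle,l):l\in L\}$$
for some $\varphi\in\ell^\infty(I')$. We first prove that there is $\gamma>0$ such that, for every circuit $c$ of $L$,
\begin{equation}\label{gamma}
\langle\varphi,c\rangle=0\quad\mbox{or}\quad|\langle\varphi,c\rangle|\ge\gamma\|c\|.
\end{equation}

Suppose instead that $c^n$ are circuits of $L$ with $\|c^n\|=1$ and $0<\langle\varphi,c^n\rangle\to0$. We pass to subsequences without relabelling. The supports have at most $\kappa$ elements, and each of them occurs only finitely often. By the sunflower lemma we may assume that they are distinct and that $\supp c^n=C_0\cup C_n$, where $C_0,C_1,C_2,\dots$ are pairwise disjoint. Distinct circuit supports are incomparable, so $C_n\ne\emptyset$ for $n\ge1$.

\textit{Step 1. Decoupling the sets $C_n$.} Let $v_i$ be the classes of the unit vectors in $c_{00}(I')/(L\cap c_{00}(I'))$. For a finite set $H$ with $C_0\subseteq H\subseteq I'$, let $r_H(n)$ be the rank of $(v_i)_{i\in C_n}$ modulo $\lin\{v_i:i\in H\}$. Let $r$ be the least integer such that, for some $H$, we have $r_H(n)=r$ for infinitely many $n$. Fix such an $H$, and keep only those $n$ for which $r_H(n)=r$ and $C_n\cap H=\emptyset$.

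For every finite $H'\supseteq H$, minimality gives $r_{H'}(n)=r$ for all but finitely many $n$. So we may assume that
$$r_{H\cup C_1\cup\dots\cup C_{n-1}}(n)=r\quad\forall n\ge1.$$
The spans of the families $(v_i)_{i\in C_n}$, $n\geq1$, are then independent modulo $\lin\{v_i:i\in H\}$. With $E=H\cup\bigcup_nC_n$, it follows that
\begin{equation}\label{decouple}
\mbox{every }l\in L_E\cap c_{00}(I')\mbox{ is a finite sum of elements of the spaces }L_{H\cup C_n}.
\end{equation}
The independence, and hence \eqref{decouple}, persists along further subsequences.

\textit{Step 2. A summable representative of $\varphi$.} Choose $j_n\in C_n$. The vectors indexed by $N_n=\supp c^n\setminus\{j_n\}$ are independent, and we extend them to a basis chosen among the $v_i$. Lemmas \ref{basis} and \ref{dense} give $x^n\in L^\bot\subseteq\ell^\infty(I')$ with $x^n=\varphi$ on $N_n$ and $\|x^n\|_\infty\le\kappa\|\varphi\|_\infty$. The sequences $w^n=\varphi-x^n$ are uniformly bounded and vanish on $N_n\supseteq C_0$. Moreover,
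$$|w^n_{j_n}|=\frac{\langle\varphi,c^n\rangle}{|c^n_{j_n}|}\le\kappa\langle\varphi,c^n\rangle\to0.$$

We may assume that the restrictions $w^n|_H$ converge to some $\bar w\in\R^H$. This limit belongs to the finite dimensional affine space $(\varphi+L^\bot)|_H$. The restriction map $L^\bot\to\R^H$ has a linear, hence continuous, right inverse on its range. Thus there are $\tilde w^n\in\varphi+L^\bot$ with $\tilde w^n|_H=\bar w$ and $\|\tilde w^n-w^n\|_\infty\to0$.

Define $w$ on $E$ by $w=\bar w$ on $H$ and $w=\tilde w^n$ on $C_n$, $n\ge1$. Then $w=0$ on $C_0$ and $\max_{i\in C_n}|w_i|\to0$. Since $|C_n|\le\kappa$, after one more passage to a subsequence we have $w\in\ell^1(E)$. On $L_{H\cup C_n}$ the functionals $w$, $\tilde w^n$ and $\varphi$ coincide. By \eqref{decouple}, and by Lemma \ref{dense} applied to $L_E$, we obtain
\begin{equation}\label{repr}
\langle\varphi,l\rangle=\langle w,l\rangle\quad\forall l\in L_E.
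\end{equation}

\textit{Step 3. A sum which is not closed.} Let $B\subseteq\ell^1(I)$ be the box with $B_i=\R$ for $i\in C_0$, $B_i=[-2,2]$ for $i\in E\setminus C_0$, and $B_i=\{0\}$ otherwise. Since $B=-B$, we have
$$\{\langle\varphi,l\rangle:l\in L\cap B\}=\{\xi\in\R:\xi{\bf 1}_e\in T+B\}.$$
This set is closed and contains $0$. By \eqref{repr} it is bounded above by $2\|w\|$. Hence $\varphi$ attains its maximum on $L\cap B$ at some $l$.

Since $l$ is summable, $|l_i|\le1$ on $C_n$ for large $n$. For such $n$ the point $l+c^n$ belongs to $L\cap B$, and $\varphi$ is strictly larger there. This contradiction proves \eqref{gamma}.

\textit{Step 4. The circuits of $T$.} Let $t=(\langle\varphi,l\rangle,l)$ be a circuit of $T$, and put $C=\supp l$. If $l$ is a circuit of $L$, then $\|t\|\le(1+\|\varphi\|_\infty)\|l\|$, and by \eqref{gamma} all nonzero entries of $t$ have modulus at least $\min\{\gamma,1/\kappa\}\|l\|$.

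Suppose that $l$ is not a circuit of $L$. Then $\langle\varphi,l\rangle=0$, for otherwise every element of $L_C$ would lift to a multiple of $t$. The kernel of $\varphi$ in $L_C$ is $\R l$, so $\dim L_C=2$. By (F1) and Carath\'eodory's theorem for cones, $l=c+c'$ with two circuits $c,c'$ of $L$ which conform to $l$. Neither is a multiple of $l$, whence $\langle\varphi,c\rangle=-\langle\varphi,c'\rangle\ne0$.

Let $j\in C$, say $j\in\supp c$. By \eqref{gamma} we have $\gamma\|c'\|\le\|\varphi\|_\infty\|c\|$. Therefore
$$\|t\|=\|c\|+\|c'\|\le\Big(1+\frac{\|\varphi\|_\infty}{\gamma}\Big)\kappa|c_j|\le\Big(1+\frac{\|\varphi\|_\infty}{\gamma}\Big)\kappa|t_j|.$$
In both cases the bound does not depend on $t$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{box}.} The density is Lemma \ref{dense}. Take $J$ from Lemma \ref{finite} and remove its elements one at a time. Each of the spaces $T/J'$ with $J'\subseteq J$ is box-closed, so Lemma \ref{one} shows that $\kappa$ stays finite at every step.\hfill$\Box$

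\section{Zero duality gap in infinite monotropic programming}

We formulate the passage from circuits to duality on a measure space, so that it also applies to stochastic programs. We say that $s$ \textit{lies between $0$ and $w$} if $\min\{w,0\}\le s\le\max\{w,0\}$. A closed subspace $T\subseteq L^1(\mu)$ has the \textit{splitting property} with constant $K$ if, for every $w\in L^1(\mu)$ and every $\delta>\dist(w,T)$, there is $s\in T$ between $0$ and $w$ with $\|w-s\|\le K\delta$.

The next two proofs use conformal decomposition and the exchange inequality for separable convex functions. Both are familiar tools in finite dimensional proximity theorems, see \cite{hochbaum,env}.

\begin{lemma}\label{split} Let $L\subseteq c_{00}(I)$ be a subspace with $\kappa=\kappa(L)<\infty$. Then its closure in $\ell^1(I)$ has the splitting property with constant $\kappa+1$.
\end{lemma}

\begin{proof} Choose $t\in L$ with $\|w-t\|<\delta$. The point between $0$ and $w_i$ which is nearest to $t_i$ has the form $\theta_it_i$ with $\theta_i\in[0,1]$, and $(1-\theta_i)|t_i|\le|t_i-w_i|$. Write $t=\sum_kc^k$ as in (F1). Let $i(k)$ minimize $\theta_i$ over $\supp c^k$, and put $s=\sum_k\theta_{i(k)}c^k\in L$.

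Each $s_i$ lies between $0$ and $\theta_it_i$, and hence between $0$ and $w_i$. Furthermore,
$$\|t-s\|\le\kappa\sum_k(1-\theta_{i(k)})|c^k_{i(k)}|\le\kappa\sum_i(1-\theta_i)|t_i|\le\kappa\delta.$$
Thus $\|w-s\|\le(\kappa+1)\delta$.
\end{proof}

\begin{proposition}\label{duality} In the setting of (F4), let $S\subseteq L^\infty(\mu)$ be a weak$^*$ closed subspace such that $T=S^\bot\subseteq L^1(\mu)$ has the splitting property. Then
$$\inf_{x\in S}g(x)=\sup_{y\in T}-g^*(y),$$
provided that at least one of these two problems is feasible.
\end{proposition}

\begin{proof} Denote the two values by $v(P)$ and $v(D)$, and the splitting constant by $K$. The function
$$h(u)=\inf\{g^*(y):y\in u+T\},\qquad u\in L^1(\mu),$$
is convex. By (F4), its conjugate equals $g$ on $S$ and $+\infty$ elsewhere. Therefore $h(0)=-v(D)$ and $h^{**}(0)=-v(P)$.

Suppose that $h(u)$ is finite and that $y\in u+T$ satisfies $g^*(y)\le h(u)+\eta$. Let $\|u'-u\|<\delta$, and let $y'\in u'+T$ satisfy $g^*(y')<\infty$. We claim that there is $z$ with
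\begin{equation}\label{prox}
z\in u'+T,\qquad\|z-y\|\le K\delta,\qquad g^*(z)\le g^*(y')+\eta.
\end{equation}
Apply the splitting property to $w=y'-y$, and put $z=y'-s$. The first two assertions are immediate. Pointwise we have $s=\theta w$ with $\theta\in[0,1]$, so that $y+s=(1-\theta)y+\theta y'$ and $z=\theta y+(1-\theta)y'$. Pointwise convexity and integration give
$$g^*(y+s)+g^*(z)\le g^*(y)+g^*(y').$$
As $g^*(y+s)\ge h(u)\ge g^*(y)-\eta$, the claim follows.

Assume first that the primal problem is feasible. By weak duality we may suppose that $v(P)$ is finite. The function $h$ has a continuous affine minorant, so $h^{**}$ is its lower semicontinuous hull. Hence there are $u_n$ with $\|u_n\|<2^{-n}$, $h(u_n)\in\R$ and $h(u_n)\to-v(P)$.

Fix $\varepsilon>0$ and choose $y_n\in u_n+T$ with $g^*(y_n)\le h(u_n)+2^{-n}\varepsilon$. Starting from $z_1=y_1$, apply \eqref{prox} successively with $y=z_n$ and $y'=y_{n+1}$. This gives $z_n\in u_n+T$ such that
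$$g^*(z_n)\le h(u_n)+(1-2^{-n})\varepsilon,\qquad\|z_{n+1}-z_n\|\le2^{1-n}K.$$
The sequence $(z_n)$ converges to some $z\in T$. Since $g^*$ is lower semicontinuous, $g^*(z)\le-v(P)+\varepsilon$. As $\varepsilon$ was arbitrary, $v(D)=v(P)$.

Assume now that the dual problem is feasible. By weak duality we may suppose that $h(0)$ is finite. Given $\eta>0$, choose $y\in T$ with $g^*(y)\le h(0)+\eta$. Choose $\delta>0$ such that $g^*(z)\ge h(0)-\eta$ whenever $\|z-y\|\le K\delta$. By \eqref{prox}, $h(u')\ge h(0)-2\eta$ for $\|u'\|<\delta$. Thus the convex function $h$ is finite and lower semicontinuous at $0$, which implies $h^{**}(0)=h(0)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main} Let $I$ be countable and let $S\subseteq\ell^\infty(I)$ be a weak$^*$ closed linear subspace. The following statements are equivalent:
\begin{itemize}
\item[(i)] $v(P)=v(D)$ for every admissible family for which $(P)$ is feasible;
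\item[(ii)] $v(P)=v(D)$ for every admissible family for which $(P)$ or $(D)$ is feasible;
\item[(iii)] $S^\bot+B$ is closed for every box $B\subseteq\ell^1(I)$;
\item[(iv)] $S^\bot\cap c_{00}(I)$ is dense in $S^\bot$ and $\kappa(S^\bot)<\infty$;
\item[(v)] $S$ is a finite-stage subspace.
\end{itemize}
\end{theorem}

\begin{proof} Clearly (ii) implies (i).

(i)$\Rightarrow$(iii). Translates of boxes are boxes, so it suffices to show that $0\in S^\bot+B$ whenever $0$ lies in the closure of this set. Take $f_i=\sigma_{B_i}$, whose conjugate is the indicator function of $B_i$. This family is admissible, with $\bar x=0$ and any $\bar y\in B$. By (F4) the primal objective is $\sigma_B$. For $x\in S$ we have
$$\sigma_B(x)=\sigma_{S^\bot+B}(x)\ge0=\sigma_B(0).$$
So $(P)$ is feasible and $v(P)=0$. By (i), $v(D)=0$, which means that $S^\bot\cap B\ne\emptyset$. Hence $0\in S^\bot+B$.

(iii)$\Rightarrow$(iv) is Theorem \ref{box}.

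(iv)$\Rightarrow$(v). The space $L=S^\bot\cap c_{00}(I)$ has the same circuits as $S^\bot$. By density, its annihilator in $\ell^\infty(I)$ is $S$. Apply Proposition \ref{forest}.

(v)$\Rightarrow$(ii). By Proposition \ref{stages}, $S$ is the annihilator in $\ell^\infty(I)$ of a subspace $L\subseteq c_{00}(I)$ with $\kappa(L)<\infty$. Thus $S^\bot$ is the closure of $L$. Apply Lemma \ref{split} and Proposition \ref{duality}.
\end{proof}

For networks the criterion becomes purely combinatorial. A \textit{tension} on a directed graph assigns to each arc the difference of the values of a real node potential at its two ends.

\begin{corollary} Let $I$ be the arc set of a countable directed graph, and let $S$ be the space of bounded tensions. Then $v(P)=v(D)$ for all feasible problems $(P)$ with admissible costs if and only if the cycles of the underlying undirected graph have bounded length.
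\end{corollary}

\begin{proof} A sequence is a tension if and only if it annihilates the space $L$ of finitely supported circulations. So $S$ is weak$^*$ closed and $L$ is dense in $S^\bot$. Testing against the tension of the indicator of a single node shows that $S^\bot\cap c_{00}(I)=L$. The circuits of $L$ are the multiples of the signed incidence vectors of cycles. Hence $\kappa(S^\bot)$ is finite exactly when the cycle lengths are bounded.
\end{proof}

The constant in Proposition \ref{stages} does not depend on the number of scenarios. This allows us to replace the tree by an arbitrary filtration with finitely many terms. We use one scalar decision per stage. This is no restriction, since the $\sigma$-fields may be repeated.

\begin{theorem}\label{stoch} Let $(\Omega,\F,\mathbb{P})$ be a complete probability space with sub-$\sigma$-fields $\F_1\subseteq\dots\subseteq\F_d$. For $i=1,\dots,m$ and $k=1,\dots,d$, let $a_{ik}$ be a random variable with finitely many values, and let $f_i$ be an admissible normal convex integrand on $\Omega\times\R$. Then the problems
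$$\inf\Big\{\E\sum_{i=1}^mf_i\Big(\cdot,\sum_{k=1}^da_{ik}z_k\Big):\ z_k\in L^\infty(\F_k)\ \forall k\Big\}$$
and
$$\sup\Big\{-\E\sum_{i=1}^mf_i^*(\cdot,y_i):\ y_i\in L^1(\F)\ \forall i,\quad\E\Big[\sum_{i=1}^ma_{ik}y_i\,\Big|\,\F_k\Big]=0\ \forall k\Big\}$$
have the same optimal value, provided that at least one of them is feasible.
\end{theorem}

\begin{proof} Append the $d\times d$ identity matrix to $a=(a_{ik})$, with zero costs for the new rows. The new multipliers must vanish, so neither problem changes. We may therefore assume that $a$ contains these rows. Then
$$S=\{az:z_k\in L^\infty(\F_k)\ \forall k\}$$
is a weak$^*$ closed subspace of $L^\infty(\Omega\times\{1,\dots,m\})$, and $T=S^\bot$ is described by the dual constraints. By Proposition \ref{duality}, it is enough to prove that $T$ has the splitting property.

Consider the tuples $\G$ of finite $\sigma$-fields $\G_1\subseteq\dots\subseteq\G_{d+1}\subseteq\F$ such that $\G_k\subseteq\F_k$ for $k\le d$ and $a$ is $\G_{d+1}$-measurable. They are directed by inclusion. Let $T^\G$ be the space of $\G_{d+1}$-measurable $y$ with
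\begin{equation}\label{finite-constr}
\E\Big[{\bf 1}_\beta\sum_ia_{ik}y_i\Big]=0\quad\forall\beta\in\G_k,\ k=1,\dots,d.
\end{equation}

In what follows, all atoms have positive probability. The pairs $(k,\beta)$, with $k\le d$ and $\beta$ an atom of $\G_k$, form a forest of height $d$. Consider the matrix with these columns and with rows $(i,\alpha)$, where $\alpha$ is an atom of $\G_{d+1}$. Its entry is the value of $a_{ik}$ on $\alpha$ if $\alpha\subseteq\beta$, and zero otherwise. This is a $d$-stage matrix, and its entries lie in a finite set independent of $\G$. The isometry $y\mapsto(\mathbb{P}(\alpha)y_i(\alpha))_{i,\alpha}$ identifies $T^\G$ with the space of relations among its rows. By Proposition \ref{stages} and Lemma \ref{split}, $T^\G$ has the splitting property among the $\G_{d+1}$-measurable functions, with a constant $K$ independent of $\G$.

Let $\dist(w,T)<\delta$ and put $w^\G=\E[w\,|\,\G_{d+1}]$. Conditional expectation is a contraction and maps $T$ into $T^\G$. So there is $s^\G\in T^\G$ between $0$ and $w^\G$ with $\|w^\G-s^\G\|\le K\delta$.

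The net $(w^\G)$ is uniformly integrable and converges to $w$ in norm. Hence $(s^\G)$ is uniformly integrable, and by the Dunford--Pettis theorem a subnet converges weakly to some $s$. This limit lies between $0$ and $w$ and satisfies $\|w-s\|\le K\delta$. Every $\beta\in\F_k$ eventually belongs to $\G_k$, so \eqref{finite-constr} gives $s\in T$.
\end{proof}

\begin{remark}\rm (i) When $I$ is finite, condition (iv) of Theorem \ref{main} holds for every $S$, and we recover Rockafellar's theorem. Attainment of the optimal values is not asserted, and it can fail already in this case.

(ii) If $S$ is not a finite-stage subspace, the proof of Theorem \ref{main} provides sublinear costs with $v(P)=0$ and $v(D)=-\infty$. The theorem does not describe the subspaces for which duality holds when both problems are assumed feasible.

(iii) For general convex stochastic programs, zero duality gap is known under boundedness of the decision sets \cite{rock-wets}. With measurable decisions, it is known under a linearity condition on the recession directions \cite{pennanen}. Theorem \ref{stoch} needs neither condition, and it requires no strict feasibility or relatively complete recourse. In exchange, it assumes separable costs and coefficients with finitely many values.

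(iv) Bounded coefficients would not suffice in Theorem \ref{stoch}. To see this, give the indices in Example \ref{small} positive probabilities $p_i$, replace $f_i$ by $f_i/p_i$, and take $\F_1$ trivial. We have not proved an analogue of the implication (i)$\Rightarrow$(v) of Theorem \ref{main} for measures that are not purely atomic.
\end{remark}

\end{document}
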